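\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\title{All-order asymptotics of wide networks with\\ non-smooth activations and non-Gaussian weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conjecture of Dyer and Gur-Ari bounds the moments of contracted parameter derivatives of a network of width $n$. Aitken and Gur-Ari proved it for Gaussian weights and polynomial activations. We prove a stronger statement: every joint cumulant of connected contractions, with $m$ derivative tensors in total, is $\cO(n^{1-m/2})$ and has an asymptotic expansion to all orders. This holds at any fixed depth, for arbitrary inputs, for piecewise smooth activations such as ReLU, and for centered weights that have all moments and an absolutely continuous part. The last condition is not needed for smooth activations, and cannot be dropped for non-smooth ones. The exponent is optimal. We also show that piecewise-linear networks obey the sharper moment bounds of deep linear networks, as had been observed numerically.
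\end{abstract}

\section{Introduction}

At infinite width a randomly initialized network is a Gaussian process \citep{neal}, and its training is governed by a deterministic Neural Tangent Kernel (NTK) \citep{ntk}. At finite width the kernel fluctuates and moves. Perturbative accounts of these effects \citep{dyer,roberts,guillen} are written in terms of the network function $f$, the NTK, and higher contractions of parameter derivatives, for instance
\begin{equation}\label{eq:intro}
\Theta(x_1,x_2)=\sum_\mu\partial_\mu f(x_1)\,\partial_\mu f(x_2),\qquad
\Gamma(x_1,x_2,x_3)=\sum_{\mu,\nu}\partial_\mu\partial_\nu f(x_1)\,\partial_\mu f(x_2)\,\partial_\nu f(x_3).
\end{equation}
They rest on two premises. The joint statistics of these quantities should have expansions in the inverse width, and higher cumulants should enter only at higher orders. In this paper we prove both premises at initialization. Our hypotheses cover, for example, ReLU networks with uniform or truncated normal weights.

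\paragraph{Review of the conjecture.}
Contractions such as \eqref{eq:intro} are indexed by graphs.

\begin{defn}
Let $G$ be a multigraph on $\{1,\dots,m\}$, with loops allowed, and let $x_1,\dots,x_m$ be inputs. Give every edge a parameter index. At vertex $I$ place the derivative of $f(x_I)$ with respect to the indices of the incident edges, a loop counting twice. Let $F_G$ be the product of these $m$ \emph{derivative tensors}, summed over all indices. The mean $C=\E F_G$ over initializations is the \emph{correlation function} with \emph{cluster graph} $G$. If $G$ is connected, we call $F_G$ a \emph{cluster} of size $m$.
\end{defn}

Thus $f$, $\Theta$ and $\Gamma$ are clusters of sizes $1$, $2$ and $3$, and any $F_G$ is a product of clusters. Suppose that $n_e$ of these have even size and $n_o$ have odd size. For Gaussian weights, \citet{dyer} conjectured that
\begin{equation}\label{eq:conj}
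C=\cO(n^{s_C}),\qquad s_C:=n_e+\frac{n_o-m}{2}.
\end{equation}
The main theorem of \citet{aitken} is that \eqref{eq:conj} holds for polynomial activations.

\paragraph{Our contribution.}
The bound \eqref{eq:conj} does not describe corrections to the leading term, nor the cancellations that make cumulants smaller than moments. Applied term by term to the $r$-th cumulant of the NTK, it gives only $\cO(1)$. Our main result supplies the corrections and the cancellations.

Throughout, the weights are independent, centered, of unit variance, and have all moments. The activations are piecewise smooth with polynomially bounded derivatives. Section~\ref{sec:theory} gives the details. By \emph{hidden weights} we mean the weights between two hidden layers. We set $\eps=n^{-1}$ if their laws are symmetric, and $\eps=n^{-1/2}$ otherwise.

\begin{theorem}\label{thm:main}
Consider a network with $L$ hidden layers of width $n$. Assume at least one of the following.
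\begin{itemize}
\item[\rm(A)] The law of each hidden weight has a non-zero absolutely continuous part.
\item[\rm(S)] The activations are smooth.
\end{itemize}
Let $F_1,\dots,F_r$ be clusters, at arbitrary fixed inputs, whose sizes add up to $m$. There are constants $c_0,c_1,\dots$ such that, for every $N$, their joint cumulant satisfies
\begin{equation}\label{eq:main}
\kappa(F_1,\dots,F_r)=n^{1-m/2}\Big(\sum_{j<N}c_j\eps^j+\cO(\eps^N)\Big).
\end{equation}
If the readout weights are symmetric and $m$ is odd, the cumulant is zero.
\end{theorem}

The inputs may be repeated, collinear or otherwise degenerate. As an example, the $r$-th cumulant of the NTK of a deep ReLU network with Gaussian or uniform weights is $n^{1-r}(c_0+c_1/n+\cdots)$. Passing from cumulants to moments gives the following.

\begin{cor}\label{cor:moments}
Assume {\rm(A)} or {\rm(S)}, and let the readout weights be symmetric. Then every correlation function is $n^{s_C}$ times a sequence with an asymptotic expansion in non-negative powers of $\eps$. If $n_c$ of its even clusters $F$ are replaced by $F-\E F$, the same holds with exponent $s_C-\lceil n_c/2\rceil$.
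\end{cor}

The theorem of \citet{aitken} is the leading-order bound in the case of Gaussian weights, polynomial activations and $n_c=0$. Section~\ref{sec:examples} shows that Theorem~\ref{thm:main} can fail when neither (A) nor (S) holds, and that \eqref{eq:conj} can fail for a skewed readout. Section~\ref{sec:tight} shows that the exponents are attained at every depth and for every graph with $m$ even. It also gives sharper exponents for piecewise-linear activations (Theorem~\ref{thm:pwl}).

\paragraph{Related work.}
\citet{dyer} proved \eqref{eq:conj} for linear networks, for one smooth hidden layer, and for ReLU with equal inputs. \citet{aitken} also bounded covariances in the polynomial case. \citet{huang} estimated the kernels of the neural tangent hierarchy for smooth activations, and \citet{haninnica} studied the ReLU NTK at a single input. Perturbative calculations of finite-width corrections appear in \citep{yaida,roberts,guillen}.

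The closest rigorous work is that of \citet{hanin}. For Gaussian weights he proved the bound $\cO(n^{1-m/2})$ for cumulants of outputs and their \emph{input} derivatives, together with expansions in $1/n$, assuming a smooth activation or non-degenerate limiting covariances. See \citep{celli} for Edgeworth expansions of the outputs. For quantities involving the backward pass, \citet{wen} proved a central limit theorem for Gaussian tensor programs with smooth non-linearities. \citet{mosig} obtained the rate $n^{-1/2}$ for the NTK under hypotheses that exclude ReLU. For non-Gaussian weights, limits of tensor programs were found in \citep{golikov}, and rates of convergence for the outputs in \citep{celligeneral,giovagnini}.

Our induction over layers and Lemma~\ref{lem:regular} follow Hanin's treatment of averages over a layer. Sums indexed by graphs, and their power counting, are standard in random matrix theory \citep{male}. The proof of Lemma~\ref{lem:row} combines the classical Fourier approach to Edgeworth expansions \citep{br} with the splitting of an absolutely continuous part, used for instance in \citep{bcp}. Our handling of degenerate inputs is a relative of rank stability in \citep{yang}. The new step is an Edgeworth expansion in the presence of explicit weight factors, arranged so that integrating out a layer turns graph sums into graph sums without losing a power of $n$.

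\section{Theoretical results}\label{sec:theory}

We first fix the setting and look at three examples. We then deduce Theorem~\ref{thm:main} from three lemmas, which are proved in Appendix~\ref{app:lemmas}. The standard facts about cumulants that we use are stated in Appendix~\ref{app:review}.

\paragraph{Notation.}
For $x\in\bR^d$ and $2\le\ell\le L$, let
\[
z^{(1)}(x)=d^{-1/2}Ux,\quad
z^{(\ell)}(x)=n^{-1/2}W^{(\ell)}\phi_{\ell-1}\big(z^{(\ell-1)}(x)\big),\quad
f(x)=n^{-1/2}V^T\phi_L\big(z^{(L)}(x)\big).
\]
The parameters are $U\in\bR^{n\times d}$, the hidden weights $W^{(\ell)}\in\bR^{n\times n}$, and the readout $V\in\bR^n$. All entries are independent. The entries of each array share a law that does not depend on $n$ and has mean $0$, variance $1$ and finite moments of all orders.

Each $\phi_\ell:\bR\to\bR$ acts coordinatewise and is $C^\infty$ outside a finite set. At the points of this set the derivatives are given arbitrary fixed values. Each $\phi_\ell^{(k)}$, $k\ge0$, is bounded by a polynomial that may depend on $k$. Condition (S) means that the finite sets are empty. Parameter derivatives are computed as in automatic differentiation, from the product rule and $\partial_\mu\phi^{(k)}(z)=\phi^{(k+1)}(z)\,\partial_\mu z$. They are the ordinary derivatives whenever no pre-activation lies at an exceptional point.

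Fix the inputs $x_1,\dots,x_m$ and put
\[
z_i^{(\ell)}=\big(z_i^{(\ell)}(x_I)\big)_{I\le m}\in\bR^m,\qquad X_i^{(\ell)}=\phi_\ell\big(z_i^{(\ell)}\big)\in\bR^m .
\]
Applying \eqref{eq:mz} conditionally, one layer at a time, shows that every moment of these vectors is bounded uniformly in $n$. Under (A), let $\cG$ be the algebra of Borel functions on $\bR^m$ of polynomial growth. Otherwise let $\cG$ be the algebra of smooth functions whose derivatives of all orders have polynomial growth. Under either hypothesis of Theorem~\ref{thm:main}, $\cG$ contains the functions $z\mapsto\phi_\ell^{(k)}(z_I)$.

Random variables and events are sequences indexed by $n$, and $\|\cdot\|_p$ is the $L^p$ norm, $p<\infty$. A sequence is \emph{negligible} if it is $\cO(n^{-M})$ for every $M$. An event is negligible if its probability is. Implicit constants never depend on $n$ or on neuron indices.

\subsection{Examples}\label{sec:examples}

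\paragraph{The NTK with two hidden layers.}
Let $L=2$, $g_\ell(z)=\phi_\ell(z_1)\phi_\ell(z_2)$ and $\dot g_\ell(z)=\phi'_\ell(z_1)\phi'_\ell(z_2)$. Then
\begin{align*}
\Theta(x_1,x_2)={}&\frac1n\sum_i g_2(z_i^{(2)})
+\Big(\frac1n\sum_iV_i^2\dot g_2(z_i^{(2)})\Big)\Big(\frac1n\sum_jg_1(z_j^{(1)})\Big)\\
&+\frac{x_1\cdot x_2}{d}\,\frac1n\sum_{i,j,k}V_i\,\phi_2'\big(z_i^{(2)}(x_1)\big)\frac{W^{(2)}_{ij}}{\sqrt n}\,\dot g_1(z_j^{(1)})\,\frac{W^{(2)}_{kj}}{\sqrt n}\,\phi_2'\big(z_k^{(2)}(x_2)\big)V_k .
\end{align*}
Each sum is indexed by a connected graph, here a point or a path, and carries one factor $1/n$. The last term shows the main difficulty. The matrix $W^{(2)}$ appears both explicitly and inside $\phi_2'$, which may be discontinuous.

\paragraph{A skewed readout.}
Let $L=d=1$, $\phi_1(z)=z^2$, and let all inputs equal $1$. Then $\Gamma=8n^{-3/2}\sum_i(V_i^3U_i^2+V_iU_i^4)$. Hence $\E\Gamma=8n^{-1/2}\,\E V_1^3$, in agreement with Theorem~\ref{thm:main}. It follows that $\E\Gamma^2\ge64(\E V_1^3)^2/n$, whereas $s_C=-2$ for this correlation function. So \eqref{eq:conj} does not extend to skewed readouts, although the cumulant bound does.

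\paragraph{Discrete weights and a kink.}
Let $L=2$, $d=1$, $\phi_1(z)=z$, $\phi_2(z)=1+\max(z,0)$, and let all weights be uniform signs. If $S_n$ is a simple random walk, then
\[
\kappa\big(f(1),f(1)\big)=\tfrac32+e_n,\qquad e_n:=n^{-1/2}\,\E|S_n|\to\sqrt{2/\pi}.
\]
Since $S_{2k-1}\ne0$, we have $\E|S_{2k}|=\E|S_{2k-1}|$. So $e_{2k-1}-e_{2k}$ has exact order $1/k$. An expansion in powers of $n^{-1/2}$ would make this difference $\cO(k^{-3/2})$. Thus \eqref{eq:main} can fail when neither (A) nor (S) holds.

\subsection{Main result}\label{sec:mainproof}

\paragraph{Diagrams.}
A \emph{diagram} $H$ is a finite multigraph with the following data. Each node $v$ has a level $\ell(v)\in\{1,\dots,L\}$, a function $g_v\in\cG$, and an integer $p_v\ge0$ that is zero unless $\ell(v)=L$. Each edge $(v,u)$ joins an upper end $v$ to a lower end $u$ with $\ell(u)=\ell(v)-1$. The value of $H$ is
\begin{equation}\label{eq:diagram}
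T_H=\sum_{(i_v)}\ \prod_v g_v\big(z^{(\ell(v))}_{i_v}\big)V_{i_v}^{p_v}\prod_{(v,u)}\frac{W^{(\ell(v))}_{i_vi_u}}{\sqrt n},
\end{equation}
where each $i_v$ runs freely over $\{1,\dots,n\}$. The value factorizes over connected components. For connected $H$ we write $t_H=T_H/n$. The form of the NTK found above is general.

\begin{lemma}\label{lem:diagram}
If $F$ is a cluster of size $k$, then $n^{k/2-1}F$ is a polynomial in $1/n$ and finitely many $t_H$, with coefficients independent of $n$.
\end{lemma}

\paragraph{Regular families.}
We will show that the $t_H$ have cumulants like those of averages of $n$ independent terms. Let $\cS$ be the algebra of real sequences that have an asymptotic expansion in non-negative integer powers of $\eps$.

\begin{defn}
A family $\cY$ of random variables with finite moments is \emph{regular} if $n^{r-1}\kappa(Y_1,\dots,Y_r)\in\cS$ for all $r\ge1$ and all $Y_1,\dots,Y_r\in\cY$, repetitions allowed. Its \emph{closure} $[\cY]$ consists of the $Y$ with the following property: for all $M$ and $p$ there is a polynomial $P$ in $\eps$ and finitely many members of $\cY$, with coefficients independent of $n$, such that $\|Y-P\|_p=\cO(n^{-M})$.
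\end{defn}

\begin{lemma}\label{lem:regular}
Let $\cY$ be regular and let $\cA=[\cY]$.
\begin{itemize}
\item[\rm(a)] $\cA$ is a regular algebra and $[\cA]=\cA$. Each $Y\in\cA$ has a deterministic limit $y=\lim\E Y$, and $\|Y-y\|_p=\cO(n^{-1/2})$ for all $p$.
\item[\rm(b)] Let $Y$ be a vector with entries in $\cA$. Suppose that $Y$ lies in a fixed compact convex set on an event $E$ with negligible complement. If $h$ is smooth near that set, then $1_Eh(Y)\in\cA$.
\item[\rm(c)] Let $\cF$ be a $\sigma$-field. If $n^{r-1}\kappa(Z_1,\dots,Z_r\mid\cF)\in\cA$ for all $r\ge1$ and all $Z_1,\dots,Z_r$ in some family, then that family is regular.
\end{itemize}
\end{lemma}

Working with the closure means that remainders never have to be estimated sharply. Any fixed power of $n$ may be lost, provided the expansion can be carried arbitrarily far.

\paragraph{Integrating out one row.}
Fix a subspace $R\subseteq\bR^m$ and constants $\lambda,\Lambda>0$, and let $\delta=1/24$. Call a deterministic list $X=(X_1,\dots,X_n)$ \emph{good} if
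\begin{equation}\label{eq:good}
\text{all }X_j\in R,\quad K:=\frac1n\sum_jX_jX_j^T\ge\lambda\ \text{on }R,\quad\frac1n\sum_j|X_j|^4\le\Lambda,\quad\max_j|X_j|\le n^\delta .
\end{equation}
Let $\gamma_K$ be the density of $\mathcal N(0,K)$ on $R$. If $R=\{0\}$, then $\gamma_K=1$ and integration over $R$ means evaluation at $0$.

Let $\nu$ be the law of a hidden weight and let $\varkappa_s$ be its $s$-th cumulant. For $\bj=(j_1,\dots,j_q)$ and a partition $\sigma$ of $\{1,\dots,q\}$, write $\sigma\preceq\bj$ if $\bj$ takes a single value $j_S$ on each block $S\in\sigma$. Define polynomials in $y\in R$ by
\begin{gather*}
\Delta_N(y)=\sum_{s=3}^N\frac{\varkappa_sn^{1-s/2}}{s!}\,\frac1n\sum_j(y\cdot X_j)^s,\qquad
Q_{N,b}(y,X_j)=\sum_{s=\max(b,2)}^N\frac{\varkappa_sn^{1-s/2}}{(s-b)!}(y\cdot X_j)^{s-b},\\
P_{N,\bj}(y)=\Big(\sum_{a=0}^N\frac{\Delta_N(y)^a}{a!}\Big)\sum_{\sigma\preceq\bj}n^{-|\sigma|}\prod_{S\in\sigma}Q_{N,|S|}(y,X_{j_S}).
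\end{gather*}
For $q=0$ the sum over $\sigma$ equals $1$. Each $\varkappa_sn^{1-s/2}$ is a constant times a non-negative integer power of $\eps$, because odd cumulants vanish when $\nu$ is symmetric.

\begin{lemma}\label{lem:row}
Assume {\rm(A)} or {\rm(S)}. Let $w_1,\dots,w_n$ be independent with law $\nu$, and let $z=n^{-1/2}\sum_jw_jX_j$. For every $g\in\cG$, $q\ge0$ and $M$, there is an $N$ such that, uniformly over good $X$ and over $\bj\in\{1,\dots,n\}^q$,
\begin{equation}\label{eq:row}
\E\Big[g(z)\prod_{e=1}^q\frac{w_{j_e}}{\sqrt n}\Big]=\int_Rg(u)\,P_{N,\bj}(-\nabla)\gamma_K(u)\,du+\cO(n^{-M}).
\end{equation}
\end{lemma}

This lemma takes over the role that Isserlis' theorem plays for polynomial activations. The explicit weights are grouped into blocks. Each block forces its indices to agree and costs a factor $1/n$. This includes blocks of size one, which record the correlation of a weight with $g(z)$. All derivatives fall on $\gamma_K$, so the formula makes sense for discontinuous $g$.

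\begin{prop}\label{prop:regular}
Assume {\rm(A)} or {\rm(S)}. The variables $t_H$, with $H$ connected, form a regular family.
\end{prop}

\begin{proof}
Let $\cY_\ell$ consist of the $t_H$ for which all nodes have level at most $\ell$. Define
\[
\Sigma_1=\E\,X_1^{(1)}X_1^{(1)T},\qquad
\Sigma_\ell=\E\,\phi_\ell(Z)\phi_\ell(Z)^T\ \text{ with }Z\sim\mathcal N(0,\Sigma_{\ell-1}),
\]
and let $R_\ell$ be the range of $\Sigma_\ell$. We prove three statements by induction on $\ell$.
\begin{itemize}
\item[(i)] $\cY_\ell$ is regular.
\item[(ii)] $\E\,X_1^{(\ell)}X_1^{(\ell)T}\to\Sigma_\ell$.
\item[(iii)] Outside a negligible event, $X_j^{(\ell)}\in R_\ell$ for all $j$.
\end{itemize}

For $\ell=1$ a connected diagram is a single node. So $t_H$ is an average over independent neurons whose law does not depend on $n$, and $n^{r-1}\kappa(t_{H_1},\dots,t_{H_r})$ is constant. Statement (ii) holds by definition. Statement (iii) holds because $\E(a\cdot X_j^{(1)})^2=0$ for $a\perp R_1$.

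Now let $2\le\ell\le L$ and assume (i)--(iii) at level $\ell-1$. Write $\cA=[\cY_{\ell-1}]$, $X=X^{(\ell-1)}$ and $R=R_{\ell-1}$. Let $\cF$ be generated by $U,W^{(2)},\dots,W^{(\ell-1)}$.

\textbf{The good event.}
The entries of $K$ and the average $n^{-1}\sum_j|X_j|^4$ are normalized one-node diagrams. By Lemma~\ref{lem:regular}(a) and Markov's inequality, they are within any fixed distance of their limits outside a negligible event. By (ii) the limit of $K$ is $\Sigma_{\ell-1}$, which is positive definite on $R$. The event $\max_j|X_j|>n^\delta$ is negligible because all moments of $X_j$ are bounded. Together with (iii), this shows that for suitable $\lambda,\Lambda$ the event $E\in\cF$ that $X$ is good has negligible complement.

On $E$, the restriction of $K$ to $R$ lies in the compact convex set $\{\lambda\le K\le\Lambda^{1/2}\}$. For $g\in\cG$ and a multi-index $\alpha$, the integral $\int_Rg\,\partial^\alpha\gamma_K$ is a smooth function of positive definite $K$, by differentiation under the integral. Lemma~\ref{lem:regular}(b) gives
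\begin{equation}\label{eq:integrals}
1_E\int_Rg\,\partial^\alpha\gamma_K\in\cA .
\end{equation}

\textbf{Proof of (ii) and (iii).}
Apply Lemma~\ref{lem:row} on $E$, conditionally on $\cF$, with $q=0$. The coefficients of $\Delta_N$ lie in $\eps\cA$. By \eqref{eq:integrals} and bounded convergence, $\E g(z_1^{(\ell)})\to\int_Rg\,\gamma_{\Sigma_{\ell-1}}$ for every $g\in\cG$. This gives (ii).

By the definition of $\Sigma_\ell$, the set $\{u\in R:\phi_\ell(u)\notin R_\ell\}$ has measure zero in $R$. Under (S) it is relatively open, hence empty. Under (A) its indicator belongs to $\cG$ and makes the integral in \eqref{eq:row} vanish, so $z_i^{(\ell)}$ falls in this set with negligible probability. On $E$ every $z_i^{(\ell)}$ lies in $R$. A union bound over $i$ gives (iii).

\textbf{Proof of (i): reduction to one row.}
Let $H_1,\dots,H_r$ be connected, with levels at most $\ell$. By Lemma~\ref{lem:regular}(c) it suffices to show that
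\begin{equation}\label{eq:goal}
\kappa(T_{H_1},\dots,T_{H_r}\mid\cF)\in n\cA .
\end{equation}
If some $H_a$ has no node of level $\ell$, then $T_{H_a}$ is $\cF$-measurable. The left side is then $T_{H_1}\in n\cA$ for $r=1$, and zero for $r\ge2$. So assume that every $H_a$ has such a node.

In the disjoint union of the $H_a$, call the nodes of level $\ell$ \emph{top nodes}, and the edges meeting them \emph{top edges}. Deleting both leaves a diagram $H^-$, possibly empty. For an assignment $\bj$ of indices to the nodes of $H^-$, let $\omega(\bj)$ be the corresponding summand of $T_{H^-}$. Let $j_e$ be the index at the lower end of the top edge $e$. For a top node $v$ put
\[
\zeta_{v,i}(\bj)=g_v\big(z_i^{(\ell)}\big)V_i^{p_v}\prod_{e\ni v}\frac{W^{(\ell)}_{ij_e}}{\sqrt n}.
\]
Given $\cF$, the vectors $(\zeta_{v,i}(\bj))_v$ are independent and identically distributed in $i$. Apply \eqref{eq:ls} to the products $\prod_v\sum_i\zeta_{v,i}(\bj)$ over the top nodes of each $H_a$. Since cumulants add over independent rows, we get
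\begin{equation}\label{eq:rows}
\kappa(T_{H_1},\dots,T_{H_r}\mid\cF)=\sum_\pi n^{|\pi|}\sum_\bj\omega(\bj)\prod_{B\in\pi}\kappa\big(\zeta_{v,1}(\bj):v\in B\mid\cF\big).
\end{equation}
Here $\pi$ runs over the partitions of the top nodes that connect $H_1,\dots,H_r$.

\textbf{Proof of (i): expansion.}
Use \eqref{eq:mc} to write the cumulant of each block $B$ in terms of conditional moments of subsets of $B$. Each such moment is a moment of $V_1$ times an expectation of the form \eqref{eq:row}. Replace that expectation by $1_E$ times the integral in \eqref{eq:row}, and expand $P_{N,\bj}$ into monomials.

The exact conditional moments are bounded in every $L^p$, uniformly in $\bj$, and $E^c$ is negligible. By H\"older's inequality, the product over $B$ therefore changes by $\cO(n^{-M})$ in every $L^p$. The $\omega(\bj)$ are also bounded in every $L^p$, and the number of assignments $\bj$ is a power of $n$ that does not depend on $M$. So the total error in \eqref{eq:rows} can be made smaller than any prescribed power of $n$. As $[\cA]=\cA$, it remains to show that the main terms lie in $n\cA$.

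By \eqref{eq:integrals} and the form of $P_{N,\bj}$, the product over $B$ has become a finite sum of terms
\[
A\,n^{-|\sigma|}\prod_{S\in\sigma}1\{j_e\text{ has a common value }j_S\text{ for }e\in S\}\,(X_{j_S})^{\alpha_S}.
\]
Here $A\in\cA$ does not depend on $\bj$, and the $\alpha_S$ are multi-indices. Also, $\sigma$ is a partition of the top edges, and the upper ends of the edges in any one block of $\sigma$ lie in a single block of $\pi$.

Multiplying such a term by $\omega(\bj)$ and summing over $\bj$ gives $A\,n^{-|\sigma|}T_{H'}$. The diagram $H'$ is obtained from $H^-$ by merging, for each $S\in\sigma$, the lower ends of the edges in $S$, and multiplying the function at the merged node by $\phi_{\ell-1}(\cdot)^{\alpha_S}\in\cG$. If $H'$ has $c$ components, then $T_{H'}\in n^c\cA$. The contribution to \eqref{eq:rows} thus lies in $n^{|\pi|+c-|\sigma|}\cA$.

\textbf{Proof of (i): counting.}
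Form a bipartite multigraph whose vertices are the blocks of $\pi$ and the components of $H'$. For each $S\in\sigma$, draw an edge from the block containing its upper ends to the component containing its lower ends. Each $H_a$ is connected, so its image in this graph is connected. Since $\pi$ connects the $H_a$, the whole graph is connected. It has $|\pi|+c$ vertices and $|\sigma|$ edges, so $|\pi|+c-|\sigma|\le1$. As $1/n\in\cA$, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:main})]
Let $F_a$ have size $k_a$. By Lemma~\ref{lem:diagram}, Proposition~\ref{prop:regular} and Lemma~\ref{lem:regular}(a), the variables $n^{k_a/2-1}F_a$ form a regular family. Hence
\[
\kappa(F_1,\dots,F_r)\in n^{r-m/2}\,n^{1-r}\cS=n^{1-m/2}\cS,
\]
which is \eqref{eq:main}. For the last assertion, note that $f$ is linear in $V$ and that derivatives with respect to $V$ occur in pairs within a cluster. So $V\mapsto-V$ multiplies $F_a$ by $(-1)^{k_a}$. If $V$ is symmetric, the cumulant equals $(-1)^m$ times itself.
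\end{proof}

Corollary~\ref{cor:moments} is derived in Appendix~\ref{app:cov}, together with a joint central limit theorem for clusters.

\section{Tightness of the exponents}\label{sec:tight}

No smaller exponent works for all the networks covered by Theorem~\ref{thm:main}.

\begin{prop}
Fix $L$ and a cluster graph with $m$ even. Take Gaussian weights, $d=1$, and all inputs equal to $1$. Let $\phi_\ell(z)=z$ for $\ell\ge2$, and let $\phi_1(z)=(1+z)^p$, where $p$ exceeds every vertex degree by at least $2$. Then the joint cumulant of the clusters is at least $n^{1-m/2}$, and $C\ge n^{s_C}$.
\end{prop}

\begin{proof}
Each cluster is a polynomial in the weights with non-negative coefficients. By \eqref{eq:ls}, a joint cumulant of monomials is a sum of non-negative terms, one for each connecting pairing. We may therefore discard monomials and pairings.

Write $f=n^{-1/2}\sum_ib_i\phi_1(U_i)$, where $b^T=n^{-(L-1)/2}V^TW^{(L)}\cdots W^{(2)}$. Then $\E b_i^2=1$. In a cluster of size $k$, the terms in which every derivative is taken with respect to $U$ include $n^{-k/2}\sum_ib_i^kU_i^2$. Keep only these, with the same $i$ in all clusters. Pair the factors $U_i$ along one fixed cycle through the clusters. Every pairing of the other weights then gives a connecting pairing. So the cumulant is at least $n^{-m/2}\sum_i\E b_i^m\ge n^{1-m/2}$.

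To bound $C$, keep one partition in \eqref{eq:mc} that leaves the even clusters as singletons and pairs the odd ones, and apply the cumulant bound to each block.
\end{proof}

For particular activations the true order can be smaller. In the experiments of \citet{aitken}, ReLU and hard-sigmoid networks had the same exponents as linear networks, even where these lie below $s_C$. The next theorem accounts for this. Call $\phi$ \emph{piecewise-linear} if $\phi^{(k)}\equiv0$ for $k\ge2$. For a given graph and depth, let $C_{\rm lin}$ be the correlation function of the Gaussian linear network with all inputs equal to some $x\neq0$.

\begin{theorem}\label{thm:pwl}
Let $m$ be even and let the activations be piecewise-linear. Neither {\rm(A)} nor {\rm(S)} is assumed. If $G$ has no proper edge coloring with $L+1$ colors, in particular if it has a loop, then $C=C_{\rm lin}=0$. Otherwise $C_{\rm lin}$ has exact order $n^{s_{\rm lin}}$, where $s_{\rm lin}\le s_C$ is given by \eqref{eq:slin}, and for arbitrary inputs
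\[
C=\cO(n^{s_{\rm lin}}).
\]
This order is attained by ReLU networks with Gaussian weights and equal non-zero inputs.
\end{theorem}

The proof is in Appendix~\ref{app:pwl}. For the star with an even number $m\ge4$ of vertices and $L\ge m-2$, we find $s_{\rm lin}=2-m$, while $s_C=1-m/2$. At $m=4$ these are the exponents $-2$ and $-1$ measured in \citep[Table 1]{aitken} for piecewise-linear and for analytic activations, respectively.

\section{Discussion}

We have shown that contracted derivative tensors at initialization obey a single cumulant estimate, with corrections of every order. Its exponent depends only on the number of tensors. The distinction between even and odd clusters in \eqref{eq:conj} comes from the symmetry of the readout. Gaussian weights are not needed, and a density for the weights can replace smoothness of the activations.

Some questions remain. Our expansions are asymptotic and hold at fixed depth, and we have not estimated the growth of their coefficients. We have not shown that $c_0\ne0$ for every graph with $m$ even for a prescribed activation such as $\tanh$. For discrete weights with non-smooth activations the expansion can fail, and we do not know whether the cumulant bound $\cO(n^{1-m/2})$ always survives.

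\appendix
\section*{Appendix}

\section{Review of previous work}\label{app:review}

We use the following classical facts, and their conditional versions, for variables with all moments finite. Joint cumulants are multilinear, and vanish when their arguments split into two non-empty independent groups. With $\pi$ running over the partitions of $\{1,\dots,r\}$,
\begin{equation}\label{eq:mc}
\begin{aligned}
\E\prod_aY_a&=\sum_\pi\prod_{B\in\pi}\kappa(Y_a:a\in B),\\
\kappa(Y_1,\dots,Y_r)&=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\E\prod_{a\in B}Y_a .
\end{aligned}
\end{equation}
Let $I_1,\dots,I_r$ be disjoint non-empty finite sets. A partition $\pi$ of their union \emph{connects} them if the following bipartite multigraph is connected: its vertices are the sets $I_a$ and the blocks of $\pi$, and each element joins its set to its block. The formula of \citet{leonov} is
\begin{equation}\label{eq:ls}
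\kappa\Big(\prod_{v\in I_1}Y_v,\dots,\prod_{v\in I_r}Y_v\Big)=\sum_{\pi\text{ connecting}}\ \prod_{B\in\pi}\kappa(Y_v:v\in B).
\end{equation}
For centered jointly Gaussian variables only pairings contribute. The formula of \citet{brillinger} is
\begin{equation}\label{eq:total}
\kappa(Y_1,\dots,Y_r)=\sum_\pi\kappa\big(\kappa(Y_a:a\in B\mid\cF):B\in\pi\big).
\end{equation}
Finally, for centered i.i.d.\ $w_j$, real numbers $a_j$ and $p\ge2$, the Marcinkiewicz--Zygmund inequality gives
\begin{equation}\label{eq:mz}
\Big\|\sum_ja_jw_j\Big\|_p\le C_p\|w_1\|_p\Big(\sum_ja_j^2\Big)^{1/2}.
\end{equation}

\section{Theoretical results}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:diagram}}

At a fixed input $x$, let $D^{(\ell)}=\operatorname{diag}\phi_\ell'(z^{(\ell)}(x))$. Put $J^{h,h}=I$ and $J^{\ell,h}=n^{-1/2}W^{(\ell)}D^{(\ell-1)}J^{\ell-1,h}$ for $\ell>h$. Put $J^{\ell,h}=0$ for $\ell<h$. The chain rule gives
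\begin{equation}\label{eq:chain}
\frac{\partial z_i^{(\ell)}(x)}{\partial W^{(h)}_{ab}}=n^{-1/2}J^{\ell,h}_{ia}\,\phi_{h-1}\big(z_b^{(h-1)}(x)\big),\qquad
\frac{\partial z_i^{(\ell)}(x)}{\partial U_{a\alpha}}=d^{-1/2}J^{\ell,1}_{ia}\,x^\alpha .
\end{equation}
In the notation of \eqref{eq:diagram}, $J^{\ell,h}$ is a path descending from level $\ell$ to level $h$. It has length zero if $\ell=h$.

Say that a node $v$ is \emph{marked} by $a$ if the summand in \eqref{eq:diagram} is multiplied by $\delta_{i_va}$. The variable $\sqrt n\,f(x_I)$ is a one-node diagram. We differentiate it one parameter at a time. The node functions remain polynomials in the $\phi_\ell^{(k)}(z_I)$, and by \eqref{eq:chain} each derivative produces a finite linear combination of the following outcomes.
\begin{itemize}
\item A derivative in $V_a$ lowers some $p_v$ by one and marks $v$ by $a$.
\item A derivative in $U_{a\alpha}$ differentiates some $g_v$, attaches a path from $v$ down to level $1$, marks the end of the path by $a$, and gives a factor $d^{-1/2}x_I^\alpha$.
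\item A derivative in $W^{(h)}_{ab}$ gives a factor $n^{-1/2}$ and acts in one of two ways. It may delete an edge and mark its ends by $a$ and $b$. Or it may differentiate some $g_v$, attach a path from $v$ down to level $h$ with its end marked by $a$, and create a new node of level $h-1$ marked by $b$. In both cases we join the two marked nodes by a \emph{dashed line}, which has no effect on the value.
\end{itemize}
After each step the diagram is connected if dashed lines count as edges.

Now multiply the $k$ tensors of $F$, and choose for each edge of the cluster graph the weight array to which its index belongs. Suppose that $w$ edges are assigned to hidden weights. Summing over the index of an edge merges the nodes with equal marks, whose functions and powers of $V$ multiply. For $U$ it also gives a constant $x_I\cdot x_J/d$. For a hidden weight it merges the two dashed lines into one.

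The cluster graph is connected, so the resulting diagram is connected through its edges and its $w$ dashed lines. Erasing the dashed lines leaves components $H_1,\dots,H_c$ with $c\le w+1$. The corresponding term of $F$ is a constant times
\[
n^{-k/2-w}\,T_{H_1}\cdots T_{H_c}=n^{1-k/2}\,n^{-(w+1-c)}\,t_{H_1}\cdots t_{H_c}.
\]
The list of terms is finite and does not depend on $n$. \qed

\subsection{Proof of Lemma~\ref{lem:regular}}

(a) Take $r$ non-constant monomials in members of $\cY$, with $s$ factors in total. For a connecting partition $\pi$ in \eqref{eq:ls}, the bipartite graph has $r+|\pi|$ vertices and $s$ edges, so $|\pi|-s\le1-r$. The term of $\pi$ therefore lies in $n^{|\pi|-s}\cS\subseteq n^{1-r}\cS$. By multilinearity, the polynomials in $\eps$ and members of $\cY$ form a regular family. By \eqref{eq:mc} they are bounded in every $L^p$, and hence so are the members of $\cA$.

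H\"older's inequality now shows that $\cA$ is an algebra, and the triangle inequality then gives $[\cA]=\cA$. By \eqref{eq:mc} and H\"older's inequality, a cumulant of members of $\cA$ is, for every $M$, within $\cO(n^{-M})$ of a cumulant of polynomials. A sequence that can be approximated to every order by members of $\cS$ belongs to $\cS$, since asymptotic coefficients are unique. So $\cA$ is regular.

For $Y\in\cA$ we have $\E Y=y+\cO(\eps)$. For an integer $p$, the moment $\E(Y-\E Y)^{2p}$ is a sum over partitions without singletons, and each contributes $\cO(n^{|\pi|-2p})=\cO(n^{-p})$. This proves the last claim.

(b) The limit $y$ of $Y$ belongs to the compact set. Let $P$ be the Taylor polynomial of $h$ at $y$ of degree $2M-1$. On $E$ we have $|h(Y)-P(Y)|\le C|Y-y|^{2M}$, which is $\cO(n^{-M})$ in every $L^p$ by (a). Also, $\|1_{E^c}P(Y)\|_p$ is negligible. Hence $1_Eh(Y)\in[\cA]=\cA$.

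(c) Apply \eqref{eq:total} to $Z_1,\dots,Z_r$. The inner cumulant of a block $B$ lies in $n^{1-|B|}\cA$. By (a), the term of $\pi$ lies in $n^{|\pi|-r}\,n^{1-|\pi|}\cS=n^{1-r}\cS$. \qed

\subsection{Proof of Lemma~\ref{lem:row}}

Let $k=\dim R$. If $k=0$, then \eqref{eq:row} is exact for $N\ge q$, by \eqref{eq:mc}. Assume $k\ge1$ and $n$ large. All estimates below are uniform in good $X$ and in $\bj$.

Put $\Omega=\prod_e n^{-1/2}w_{j_e}$, which is bounded in every $L^p$. Define signed measures on $R$ by
\[
\mu(du)=\E\big[\Omega\,1\{z\in du\}\big],\qquad\mu_N(du)=P_{N,\bj}(-\nabla)\gamma_K(u)\,du .
\]
We must estimate $\int g\,d(\mu-\mu_N)$. With the convention $\hat\mu(\xi)=\int e^{\ii\xi\cdot u}\mu(du)$, we have $\hat\mu_N(\xi)=P_{N,\bj}(\ii\xi)\,e^{-\xi\cdot K\xi/2}$.

\textbf{Low frequencies.}
Let $|\xi|\le n^\delta$ and $\tau_j=n^{-1/2}\xi\cdot X_j$. Then $|\tau_j|\le n^{-5/12}$. The function $\Psi(\tau)=\log\E e^{\ii\tau w_1}$ is smooth near $0$. Differentiating the identity $\E\exp(\ii\sum_j\tau_jw_j)=\exp\sum_j\Psi(\tau_j)$ in $\tau_{j_1},\dots,\tau_{j_q}$ gives
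\[
\hat\mu(\xi)=\exp\Big(\sum_j\Psi(\tau_j)\Big)\sum_{\sigma\preceq\bj}\ \prod_{S\in\sigma}n^{-|S|/2}(-\ii)^{|S|}\Psi^{(|S|)}(\tau_{j_S}).
\]
Let $N\ge\max(q,5)$. Since $\varkappa_1=0$ and $\varkappa_2=1$, Taylor's theorem gives, for $1\le b\le q$,
\begin{align*}
\sum_j\Psi(\tau_j)&=-\tfrac12\xi\cdot K\xi+\Delta_N(\ii\xi)+\cO\big(n^{1-5(N+1)/12}\big),\\
n^{-b/2}(-\ii)^b\Psi^{(b)}(\tau_j)&=n^{-1}Q_{N,b}(\ii\xi,X_j)+\cO\big(n^{-5(N+1)/12}\big).
\end{align*}
Moreover $\Delta_N(\ii\xi)=\cO(\sum_j|\tau_j|^3)=\cO(n^{-1/4})$. Truncating the series for $\exp\Delta_N$ at order $N$ therefore costs $\cO(n^{-(N+1)/4})$. All factors in the formula for $\hat\mu$ are bounded, so
\begin{equation}\label{eq:low}
\sup_{|\xi|\le n^\delta}|\hat\mu(\xi)-\hat\mu_N(\xi)|=\cO(n^{-N/4}).
\end{equation}

\textbf{Truncation.}
Let $\rho:R\to[0,1]$ be smooth, compactly supported, and equal to $1$ on the unit ball. For $\eta\in(0,1]$, to be chosen below, put $g_n(u)=g(u)\rho(n^{-\eta}u)$. There is a $\beta$, depending only on $g$ and $k$, such that $\int_R|g_n|=\cO(n^\beta)$. Fix $N\ge\max(q,5)$ with $N/4\ge M+\beta+k$.

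By \eqref{eq:mz} and $\operatorname{tr}K\le\Lambda^{1/2}$, all moments of $z$ are bounded. So $\int(g-g_n)\,d\mu$ is negligible. The coefficients of $P_{N,\bj}$ grow at most polynomially in $n$, and $\lambda\le K\le\Lambda^{1/2}$ on $R$. By Gaussian decay, both
\[
\int(g-g_n)\,d\mu_N\qquad\text{and}\qquad\int_{|\xi|>n^\delta}|\hat\mu_N(\xi)|\,d\xi
\]
are negligible. It remains to prove that $\int g_n\,d(\mu-\mu_N)=\cO(n^{-M})$.

\textbf{High frequencies for smooth $g$.}
Suppose that (S) holds and (A) does not, so that $g$ is smooth with polynomially bounded derivatives. By Fourier inversion,
\[
\int g_n\,d(\mu-\mu_N)=(2\pi)^{-k}\int\hat g_n(-\xi)\big(\hat\mu(\xi)-\hat\mu_N(\xi)\big)\,d\xi .
\]
By \eqref{eq:low}, the region $|\xi|\le n^\delta$ contributes $\cO(n^{\beta+\delta k-N/4})=\cO(n^{-M})$. Outside this region the contribution of $\hat\mu_N$ is negligible, and $|\hat\mu|\le\E|\Omega|$ is bounded. For each integer $a$, integration by parts gives $|\hat g_n(\xi)|\le Cn^{\eta\beta_a}|\xi|^{-a}$, with $\beta_a\ge1$ independent of $\eta$. Choose $a$ with $\delta(a-k)\ge M+1$, and then take $\eta=1/\beta_a$. This gives $\int_{|\xi|>n^\delta}|\hat g_n|=\cO(n^{-M})$, as required.

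\textbf{High frequencies under (A).}
Take $\eta=1$. Write $\nu=\vartheta\nu'+(1-\vartheta)\nu''$, where $0<\vartheta<1$, both $\nu'$ and $\nu''$ are probability laws, and $\nu'$ has a bounded density. We sample each $w_j$ by first tossing an independent coin to choose between $\nu'$ and $\nu''$. The characteristic function $\chi$ of $\nu'$ lies in $L^2(\bR)$, by Plancherel's theorem. It also satisfies $|\chi(\tau)|\le\exp(-c\min(\tau^2,1))$ for some $c>0$. Indeed, $\nu'$ has finite positive variance, $|\chi(\tau)|<1$ for $\tau\ne0$, and $\chi$ vanishes at infinity.

We next find many disjoint bases of $R$ among the $X_j$. Let $\mathcal J$ be any set of at most $\lambda^2n/(16\Lambda)$ indices. The fourth moment bound in \eqref{eq:good} gives
\[
\frac1n\sum_{j\in\mathcal J}|X_j|^2\le\frac\lambda4,\qquad\frac1n\sum_{j:\,|X_j|^2>4\Lambda/\lambda}|X_j|^2\le\frac\lambda4 .
\]
Since $K\ge\lambda$, for every unit vector $u\in R$ there is a $j\notin\mathcal J$ with $|X_j|^2\le4\Lambda/\lambda$ and $(u\cdot X_j)^2\ge\lambda/2$. Use this $k$ times, each time with $u$ orthogonal to the vectors just chosen. We obtain a set $B$ of $k$ indices whose vectors have bounded length and whose determinant in $R$ is at least $(\lambda/2)^{k/2}$ in absolute value. Call such a set a \emph{frame}. Repeating the construction, with $\mathcal J$ containing $j_1,\dots,j_q$ and all indices used so far, gives at least $c_1n$ disjoint frames that avoid $j_1,\dots,j_q$. Here and below $c_1,c_2,\dots$ are positive constants.

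For a frame $B$ we have $\max_{j\in B}|\xi\cdot X_j|\ge c_2|\xi|$ for all $\xi\in R$. So the function $h_B(\xi)=\prod_{j\in B}|\chi(n^{-1/2}\xi\cdot X_j)|$ satisfies
\begin{equation}\label{eq:frame}
h_B(\xi)\le\exp\big(-c_3\min(|\xi|^2/n,1)\big),\qquad\int_Rh_B^2\le Cn^{k/2},
\end{equation}
where the second bound follows from a linear change of variables.

Call a frame \emph{active} if all its coins choose $\nu'$. Let $E'$ be the event that at least $c_1\vartheta^kn/2$ frames are active. By Hoeffding's inequality its complement has exponentially small probability. Define $\mu'$ as $\mu$, but with $\Omega1_{E'}$ in place of $\Omega$. Then $\mu-\mu'$ has negligible total variation, so \eqref{eq:low} holds for $\mu'$ and $\int g_n\,d(\mu-\mu')$ is negligible.

Condition on the coins and on the weights outside the active frames. This fixes $\Omega$, and yields
\[
|\hat\mu'(\xi)|\le\E\Big[|\Omega|\,1_{E'}\prod_{B\text{ active}}h_B(\xi)\Big].
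\]
Integrate over $|\xi|>n^\delta$. Apply the Cauchy--Schwarz inequality to two of the factors $h_B$, and the pointwise bound in \eqref{eq:frame} to the others. We get
\[
\int_{|\xi|>n^\delta}|\hat\mu'(\xi)|\,d\xi\le Cn^{k/2}\exp(-c_4n^{2\delta}).
\]
Altogether $\int_R|\hat\mu'-\hat\mu_N|=\cO(n^{\delta k-N/4})$. By Fourier inversion, $\mu'-\mu_N$ has a density bounded by a quantity of the same order. Integrating it against $g_n$ gives $\cO(n^{\beta+\delta k-N/4})=\cO(n^{-M})$. \qed

\section{Moment and covariance asymptotics}\label{app:cov}

\begin{proof}[Proof (Corollary~\ref{cor:moments})]
Expand the moment by \eqref{eq:mc}, as a sum over partitions $\pi$ of the clusters. By Theorem~\ref{thm:main}, the term of $\pi$ lies in $n^{|\pi|-m/2}\cS$. It vanishes unless every block contains an even number of odd clusters.

Give mass $1$ to each even cluster and mass $1/2$ to each odd one. In a non-vanishing term every block has positive integer mass. The total mass is $n_e+n_o/2$, so
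\[
|\pi|-\frac m2=s_C-\sum_{B\in\pi}\big(\operatorname{mass}(B)-1\big),
\]
and the sum on the right is a non-negative integer. This proves the first claim.

Centering a cluster removes the partitions in which it is a singleton and changes nothing else. A remaining block with $b\ge1$ centered clusters has mass at least $\max(b,2)$, so it contributes at least $b/2$ to the sum. The sum is therefore at least $\lceil n_c/2\rceil$.
\end{proof}

\begin{cor}
Assume {\rm(A)} or {\rm(S)}. For finitely many clusters $F_a$ of sizes $k_a$, the variables $n^{(k_a-1)/2}(F_a-\E F_a)$ converge jointly, in law and in all moments, to a centered and possibly degenerate Gaussian vector. Their covariances have asymptotic expansions in $\eps$.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main}, a joint cumulant of order $r\ge2$ of these variables lies in $n^{1-r/2}\cS$. So the covariances converge and the higher cumulants tend to zero. The method of moments completes the proof.
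\end{proof}

\section{Piecewise-linear activations}\label{app:pwl}

Here we prove Theorem~\ref{thm:pwl}.

\paragraph{Strands.}
Give $U,W^{(2)},\dots,W^{(L)},V$ the colors $1,2,\dots,L,L+1$. Split $F_G$ according to the color of the index on each edge. Since $\phi_\ell''\equiv0$, the matrices $D^{(\ell)}$ have zero derivative. By \eqref{eq:chain}, a tensor with two derivatives of the same color then vanishes. So only proper edge colorings contribute.

Put $\Phi^{\ell,h}=D^{(\ell)}J^{\ell,h}$. For $2\le h_1<\dots<h_p\le L$,
\[
\frac{\partial^pf(x)}{\partial W^{(h_1)}_{a_1b_1}\cdots\partial W^{(h_p)}_{a_pb_p}}
=n^{-(1+p)/2}\,\big(V^T\Phi^{L,h_p}\big)_{a_p}\,\Phi^{h_p-1,h_{p-1}}_{b_pa_{p-1}}\cdots\Phi^{h_2-1,h_1}_{b_2a_1}\,\phi_{h_1-1}\big(z^{(h_1-1)}_{b_1}(x)\big).
\]
If $h_1=1$, the last factor and one factor $n^{-1/2}$ are replaced by $d^{-1/2}x^{b_1}$. If $h_p=L+1$, the factor containing $V$ and one factor $n^{-1/2}$ are omitted, and $b_p$ is the index of $V$.

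Fix a proper coloring with $w$ edges of colors $2,\dots,L$, and sum over all indices. The result is $n^{-m/2-w}$, times constants $x_I\cdot x_J/d$, times a product of \emph{strands}. A strand is a trace $\operatorname{tr}A$ or a form $u^TAu'$. Here $A$ is a product of matrices $\Phi$ and their transposes, and each of $u,u'$ is either $V$ or an activation vector $\phi_\ell(z^{(\ell)}(x_I))$. Call a form \emph{mixed} if exactly one of its ends is $V$. An undifferentiated $f$ gives a mixed strand. Let $b$ be the number of mixed strands and $a$ the number of other strands. The number of factors $V$ has the parity of $m$, so $b$ is even. Define
\begin{equation}\label{eq:slin}
s_{\rm lin}=\max_{\text{proper colorings}}\Big(a+\frac b2-w-\frac m2\Big).
\end{equation}

For the star with $m\ge4$ vertices, the center sees $m-1$ distinct colors. Each pair of consecutive colors gives one mixed strand, so $b=m-2$. The $m-3$ middle colors belong to hidden weights. Each of the two extreme colors adds one to both $a$ and $w$ if it belongs to a hidden weight, and adds to neither otherwise. Hence $w-a=m-3$ and $s_{\rm lin}=2-m$.

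\paragraph{Upper bound.}
We use a theorem of \citet{seginer}. For an $n\times n$ matrix $W$ with centered i.i.d.\ entries and $1\le p\le2\log n$, it bounds $\E\|W\|_{\rm op}^p$ by $C^p$ times the sum of the $p$-th moments of the largest row length and the largest column length. By \eqref{eq:mz}, the squared length of a row or column of $W^{(\ell)}$ is $n+\cO(\sqrt n)$ in every $L^p$. Hence $n^{-1/2}\|W^{(\ell)}\|_{\rm op}$ is bounded in every $L^p$.

The $\phi_\ell'$ are bounded, so $\|A\|_{\rm op}$ is also bounded in every $L^p$. The lengths of $u$ and $u'$ are $\cO(\sqrt n)$ in every $L^p$. Every strand is therefore $\cO(n)$ in every $L^p$. In a mixed strand $V^TAu'$ the vector $Au'$ is independent of $V$, and \eqref{eq:mz} improves the bound to $\cO(\sqrt n)$. H\"older's inequality gives $C=\cO(n^{s_{\rm lin}})$. This applies in particular to $C_{\rm lin}$.

\paragraph{Linear case.}
Take Gaussian weights, linear activations, and all inputs equal to $x\ne0$. The strands are polynomials with non-negative coefficients in the independent centered Gaussian entries of $z^{(1)}(x)$, the $W^{(\ell)}$ and $V$. Any single coloring and pairing in Isserlis' theorem thus gives a lower bound for $C_{\rm lin}$.

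Take a maximizing coloring, and write the activation vectors in terms of $z^{(1)}(x)$. Each strand is now a word in the matrices $n^{-1/2}W^{(\ell)}$ and their transposes, which follows a walk on the levels $1,\dots,L$. Where the walk reverses a step, pair the two adjacent matrices. This replaces them by the identity. Repeat until no reversal remains.

The walk of a strand that is not mixed is closed. Such a strand reduces to $\operatorname{tr}I$, $|V|^2$ or $|z^{(1)}(x)|^2$, and contributes a positive constant times $n$. A mixed strand reduces to $n^{-(L-1)/2}V^TW^{(L)}\cdots W^{(2)}z^{(1)}(x)$. Pairing two of these factor by factor contributes $n|x|^2/d$. Hence $C_{\rm lin}\ge c\,n^{s_{\rm lin}}$ with $c>0$. Corollary~\ref{cor:moments} then implies $s_{\rm lin}\le s_C$.

\paragraph{ReLU case.}
At a single input, the ReLU gates can be replaced by independent coins. This device is taken from \citet{products}, and we include the argument. Let $\tilde U,\tilde W^{(\ell)},\tilde V$ be Gaussian weights. Let $\tilde D^{(\ell)}$ be independent diagonal matrices with independent uniform entries in $\{0,1\}$. Define
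\[
\tilde z^{(1)}=d^{-1/2}\tilde Ux,\quad\tilde z^{(\ell)}=n^{-1/2}\tilde W^{(\ell)}\tilde D^{(\ell-1)}\tilde z^{(\ell-1)},\quad S_\ell=(2\tilde D^{(\ell)}-I)\operatorname{diag}(\operatorname{sgn}\tilde z^{(\ell)}),
\]
with $\operatorname{sgn}0=1$. Given the Gaussian weights and the earlier coins, $S_\ell$ is a uniform diagonal sign matrix. So the $S_\ell$ are independent of those weights. It follows that $U=S_1\tilde U$, $W^{(\ell)}=S_\ell\tilde W^{(\ell)}S_{\ell-1}$ and $V=S_L\tilde V$ are again independent Gaussian weights.

Outside an event of probability at most $L2^{-n}$, no $\tilde D^{(\ell)}$ is zero, and then almost surely no entry of any $\tilde z^{(\ell)}$ vanishes. In that case induction shows that the ReLU network with weights $U,W^{(\ell)},V$ has $z^{(\ell)}(x)=S_\ell\tilde z^{(\ell)}$ and $D^{(\ell)}=\tilde D^{(\ell)}$. The signs cancel in every strand. Both networks have strands of polynomial size in every $L^p$, so the exceptional event contributes a negligible amount.

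Up to a negligible error, $C$ is therefore the correlation function of the linear network with the gates $\tilde D^{(\ell)}$ inserted. The gates multiply each non-negative term of $C_{\rm lin}$ by the mean of a product of at most $mL$ coins, which is at least $2^{-mL}$. Hence $C\ge c'n^{s_{\rm lin}}$ for large $n$, with $c'>0$. \qed

\end{document}
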